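\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{feature}{Feature}
\newtheorem{assumption}{Assumption}
\newtheorem{design}{Design Procedure}
\newtheorem{remark}{Remark}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textit{(#1)}}\ }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Event-Triggered Distributed Stabilization up to the Exact Duty Cycle of Infrequent DoS Attacks for Uncertain Multiagent Systems with Repeated Agent Models:\\Theoretical Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interconnected multiagent systems with separate agent and control layers are known to withstand denial of service (DoS) under conditions that are only sufficient. We study the true limit for heterogeneous linear agents with an unknown, norm-bounded, and possibly unmatched coupling. Agent-wise Riccati inequalities define a decay rate $\lambda_\star$ and a growth rate $\mu_\star$. When both are positive and the agents sense the DoS status, an event-triggered protocol over any pinned control layer gives exponential stability, with a uniform minimum inter-event time, for each duty cycle below $\lambda_\star/(\lambda_\star+\mu_\star)$, provided that the attacks are sufficiently infrequent. Conversely, suppose that each of the two extremal agent models is controllable from its uncertainty input and occurs at least as many times as the dimension of an agent. Then no deterministic protocol that loses its measurements during DoS, even a centralized and nonlinear one, tolerates that duty cycle or a higher one. An algebraic test decides whether $\lambda_\star=\infty$, in which case every duty cycle below one can be tolerated at every attack frequency.
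\end{abstract}

\section*{Introduction}
In a cyber-physical multiagent system (MAS), the abnormalities of the two layers reinforce each other. A denial of service (DoS) attack over the control layer removes the measurements, and an uncertain coupling over the agent layer prevents their reconstruction from a model. A design framework for this combination was given in:
\begin{itemize}
\item Rezaei V., ``Event-Triggered Distributed Stabilization of Interconnected Multiagent Systems with Abnormal Agent and Control Layers,'' \emph{IEEE Conference on Decision and Control}, 2021.
\end{itemize}
Its main theorem, analyzed in \cite{Rezaei}, applies to a design that passes a sufficient validation test. It asserts Zeno-free convergence when
\begin{equation}\label{eq:Old}
\frac{\rho_v-\sigma_0}{\rho_v+\rho_{dos}}<\frac1{\tau_d}+\frac{t_{dos}}{\tau_f}<\frac{\rho_v}{\rho_v+\rho_{dos}},
\end{equation}
where $1/\tau_d$ and $1/\tau_f$ are the duty cycle and frequency of DoS, and the other symbols are design constants.

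This attack model is due to \cite{DePersis}. Sufficient bounds are also available for event-triggered control with a minimum inter-event time \cite{Dolk}, interconnected systems \cite{FengDistributed}, and unmatched uncertainties \cite{Tripathy}. For an exactly known linear plant, the predictor of \cite{FengTesi} attains the optimal bound, which is one. For uncertain plants, \cite{Okano} gives separate necessary and sufficient conditions under random losses. We are not aware of an exact DoS threshold for interconnected systems with unmatched norm-bounded uncertainty.

In this brief, we obtain such a threshold. Our sufficient condition covers every case of \eqref{eq:Old}, has no lower bound, and allows directed control layers. When the agent layer needs feedback ($\mu_\star>0$), the right side of \eqref{eq:Old} is below $1/5$, whereas our bound is one for a class that includes all controllable agents with matched uncertainty. The main contribution is the converse. If the two extremal agent models are repeated and controllable from their uncertainty inputs (Assumption~\ref{as:Converse}), then no protocol improves on the duty cycle that we reach for infrequent attacks.

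The sufficiency proof uses known tools: the Riccati inequalities of quadratic stabilization \cite{Khargonekar}, asynchronous triggering with a waiting time \cite{Tallapragada}, and switching between stable and unstable modes \cite{Zhai,DePersis}. Riccati and small-gain stability tests are known to be exact for complex or dynamic perturbations \cite{Hinrichsen,Shamma}. Our uncertainty is real and memoryless, and for such uncertainties nonlinear feedback can outperform linear feedback \cite{Blanchini}. To rule out all protocols, we combine semidefinite duality \cite{Balakrishnan} with a nuclear norm taken across the repeated agents, a step that we believe is new. The construction of the uncertainty in response to the protocol is in the spirit of \cite{Xie}.

\section*{Overview and Theoretical Analysis}
The agent layer consists of $N$ heterogeneous agents:
\begin{equation}\label{eq:Agent}
\dot x_i=A_ix_i+B_{u_i}u_i+B_{f_i}f_i(x,t),\qquad x_i\in\mathbb R^{n_x},\quad u_i\in\mathbb R^{n_u}.
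\end{equation}
We call $(A_i,B_{u_i},B_{f_i})$ the \emph{model} of agent $i$. Vectors without an agent index are stacked, and matrices with a bar are block diagonal. The uncertainty $f$ is \emph{admissible} if it is measurable in $t$, locally Lipschitz in $x$ uniformly on bounded time intervals, and, for a given $\gamma>0$,
\begin{equation}\label{eq:Bound}
\|f(x,t)\|\le\gamma\|x\|.
\end{equation}
The couplings $f_i(z_i,t)$ with $z_i=C_{z_i}\sum_ja^a_{ij}x_j$ in \cite{Rezaei} obey \eqref{eq:Bound} with $\gamma=\sqrt{\gamma_f\gamma_{cz}}\,\|\mathcal A_a\|$, in the notation used there. Here $\|\cdot\|$ is the Euclidean or spectral norm. We also use $\langle M,M'\rangle=\tr(M^TM')$, the Frobenius norm $\|\cdot\|_F$, and the nuclear norm $\|\cdot\|_*$ (the sum of the singular values), for which $|\langle M,M'\rangle|\le\|M\|\|M'\|_*$.

Our goal is the estimate
\begin{equation}\label{eq:Objective}
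\|x(t)\|\le b\,e^{-\sigma t}\|x(0)\|\qquad\text{for all $t\ge0$, all $x(0)$, and all admissible $f$.}
\end{equation}
The control layer is jammed on the sets $H_n=\{h_n\}\cup[h_n,h_n+\tau_n)$. Write $\Xi(\tau,t)=[\tau,t]\cap\bigcup_nH_n$, and let $n(\tau,t)$ count the instants $h_n\in[\tau,t]$. As in \cite{DePersis,Rezaei}, the attacks have two features.

\begin{feature}[DoS frequency]\label{f:Frequency}
With $\pi_f\ge0$ and $\tau_f>0$, $\;n(\tau,t)\le\pi_f+(t-\tau)/\tau_f$ for all $t\ge\tau\ge0$.\hfill$\blacktriangleleft$
\end{feature}
\begin{feature}[DoS duration]\label{f:Duration}
With $\pi_d\ge0$ and $\tau_d>1$, $\;|\Xi(\tau,t)|\le\pi_d+(t-\tau)/\tau_d$ for all $t\ge\tau\ge0$.\hfill$\blacktriangleleft$
\end{feature}

A \emph{protocol} is any deterministic rule that computes $u(t)$ from $\{x(s):s\le t,\ s\notin\bigcup_nH_n\}$. It may know the models, $\gamma$, $x(0)$, and the entire attack pattern, but not $f$. We require that, for each admissible $f$, the closed loop has exactly one solution on each interval $[0,t]$, with an integrable input. As in \cite{Rezaei}, no fresh measurement reaches any actuator during DoS. A protocol \emph{tolerates} $(\tau_d,\tau_f)$ if there is a $\sigma>0$ such that \eqref{eq:Objective} holds under all attacks with the two features, where $b$ may depend on $\pi_d$ and $\pi_f$.

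For the positive results, we keep the distributed structure of \cite{Rezaei}:
\begin{equation}\label{eq:Protocol}
u_i=\sum_{j\in\mathcal N_i^c}a^c_{ij}(\hat v_i-\hat v_j)+s_i^c\hat v_i,\qquad\text{that is,}\qquad u=(\mathcal H_c\otimes I_{n_u})\hat v.
\end{equation}
The weights are nonnegative, and the control layer is \emph{pinned}: each agent is reached by a directed path from an agent with $s_i^c>0$. Then $\mathcal H_c$ is a nonsingular M-matrix. By \cite[Ch.~6, Thm.~2.3]{Berman} and scaling, there is a diagonal $G_c=\operatorname{diag}\{g_i^c\}\succ0$ with
\begin{equation}\label{eq:Diagonal}
\mathcal H_cG_c+G_c\mathcal H_c^T\succeq I_N.
\end{equation}

The triggering rule of \cite{Rezaei} switches according to whether $t\in H_n$, and ours uses the same information. Given $\delta>0$, the connected components of $\bigcup_n[h_n,h_n+\tau_n+\delta)$ are called \emph{pauses}, and those of its complement in $[0,\infty)$ are called \emph{active intervals}. During a pause, nothing is sent and $\hat v=0$. All agents broadcast when an active interval begins. Within it, they follow the asynchronous event-triggered strategy
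\begin{equation}\label{eq:ETS}
\begin{aligned}
\hat v_i(t)&=K_ix_i(t_k^i),\qquad t\in[t_k^i,t_{k+1}^i),\\
t^i_{k+1}&=\inf\{t\ge t_k^i+\delta:\ \|K_ix_i(t_k^i)-K_ix_i(t)\|\ge\kappa\|x_i(t)\|\}.
\end{aligned}
\end{equation}

To choose the parameters, let
\[
\mathcal Q_i(P,\lambda)=(A_i+\lambda I)^TP+P(A_i+\lambda I)+\gamma^2I+PB_{f_i}B_{f_i}^TP,
\]
and consider two Riccati inequalities for each agent:
\begin{align}
\mathcal Q_i(P_i,\lambda)-\omega P_iB_{u_i}B_{u_i}^TP_i&\prec0,\qquad P_i\succ0,\quad\omega>0,\label{eq:RicP}\\
\mathcal Q_i(R_i,-\mu)&\prec0,\qquad R_i\succ0.\label{eq:RicR}
\end{align}
Let $\lambda_i$ be the supremum of the $\lambda$ for which \eqref{eq:RicP} is solvable, and $\mu_i$ the infimum of the $\mu$ for which \eqref{eq:RicR} is solvable. By monotonicity, the inequalities are solvable for all $\lambda<\lambda_i$ and all $\mu>\mu_i$. The number $\mu_i$ is finite, because $R_i=I$ works for large $\mu$ and \eqref{eq:RicR} makes $A_i-\mu I$ Hurwitz. Also, $-\mu_i\le\lambda_i\le\infty$. Both numbers can be found by bisection on the linear matrix inequality \eqref{eq:LMI} below. Define
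\[
\lambda_\star=\min_i\lambda_i,\qquad\mu_\star=\max_i\mu_i.
\]

\begin{design}\label{dp}\leavevmode
\begin{enumerate}
\item Choose $\lambda<\lambda_\star$ and $\mu>\mu_\star$ with $\lambda+\mu\ge0$, and solve \eqref{eq:RicP} and \eqref{eq:RicR} with a common $\omega$. Take $\eta,\alpha,\beta>0$ such that, for all $i$, the left side of \eqref{eq:RicP} is at most $-\eta I$ and $\alpha P_i\preceq R_i\preceq\beta P_i$. Put $\nu=\sqrt{\beta/\alpha}\ge1$.
\item Set $K_i=-\omega g_i^cB_{u_i}^TP_i$.
\item Take $\epsilon>0$ with $2\epsilon\|\bar P\bar B_u\|\|\mathcal H_c\|\le\eta$, and put $L=\|\bar A\|+\gamma\|\bar B_f\|+\|\bar B_u\|\|\mathcal H_c\|(\|\bar K\|+\epsilon)$. Choose any $\kappa,\delta>0$ with
\begin{equation}\label{eq:Small}
\kappa+\|\bar K\|(e^{L\delta}-1)<\epsilon.
\end{equation}
\end{enumerate}
\end{design}
Every step is feasible, so no validation is needed afterwards. The next assumption is used only for the impossibility statements.

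\begin{assumption}\label{as:Converse}
Some model with $\lambda_i=\lambda_\star$ and some model with $\mu_i=\mu_\star$ (possibly the same one) are each shared by at least $n_x$ agents. For these two models, $(A_i,B_{f_i})$ is controllable.\hfill$\blacktriangleleft$
\end{assumption}
The repetition holds in any homogeneous MAS with $N\ge n_x$. It is also no restriction if one seeks a guarantee for every population built from a given list of models.

Finally, let the columns of $E_i$ and $E_i'$ be orthonormal bases of $\ker B_{u_i}^T$ and $\im B_{u_i}$, and put
\[
A_{i,11}=E_i^TA_iE_i,\qquad A_{i,12}=E_i^TA_iE_i',\qquad\Gamma_i=\gamma^{-2}A_{i,12}A_{i,12}^T-E_i^TB_{f_i}B_{f_i}^TE_i.
\]

\begin{theorem}\label{th:Main}
Consider the MAS \eqref{eq:Agent}--\eqref{eq:Bound}. In items 1--3, it is controlled by \eqref{eq:Protocol} and \eqref{eq:ETS} over any pinned control layer, with parameters from Design Procedure~\ref{dp}.
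\begin{enumerate}
\item Without DoS, \eqref{eq:Objective} holds with $\sigma=\lambda$ and $b=b_0:=(\|\bar P\|\|\bar P^{-1}\|)^{1/2}$.
\item Under Features~\ref{f:Frequency} and~\ref{f:Duration}, \eqref{eq:Objective} holds with $b=b_0\nu^{\pi_f}e^{(\lambda+\mu)(\pi_d+\delta\pi_f)}$ and
\begin{equation}\label{eq:Rate}
\sigma=\lambda-(\lambda+\mu)\Big(\frac1{\tau_d}+\frac\delta{\tau_f}\Big)-\frac{\ln\nu}{\tau_f}.
\end{equation}
\item Any two broadcasts of an agent are at least $\delta$ apart, whatever the initial state, uncertainty, and attack.
\item Let Assumption~\ref{as:Converse} hold, $\lambda_\star<\infty$, $d\in[0,1)$, and $\sigma>(1-d)\lambda_\star-d\mu_\star$. There is an initial state such that the following holds for every sufficiently long period $t_p$. Under the attack $H_n=[nt_p,(n+d)t_p)$ (no attack if $d=0$), every protocol has an admissible $f$ for which $e^{\sigma nt_p}\|x(nt_p)\|\to\infty$ as $n\to\infty$.
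\item Let $0<\lambda_\star<\infty$ and $\mu_\star>0$, and put
\[
d_\star=\frac{\lambda_\star}{\lambda_\star+\mu_\star}.
\]
There are constants $C$ and $\bar\tau$, depending only on the models and $\gamma$, such that Design Procedure~\ref{dp} can be tuned to tolerate $(\tau_d,\tau_f)$ whenever
\[
\tau_f\ge\bar\tau\qquad\text{and}\qquad\frac1{\tau_d}<d_\star-C\,\frac{\ln\tau_f}{\tau_f}.
\]
Under Assumption~\ref{as:Converse}, no protocol tolerates a pair with $1/\tau_d\ge d_\star$, whatever $\tau_f$ is. If $1/\tau_d>d_\star$, no protocol even keeps all trajectories bounded.
\item We have $\lambda_\star=\infty$ if and only if every agent with $\ker B_{u_i}^T\ne\{0\}$ satisfies
\begin{equation}\label{eq:Test}
\Gamma_i\succeq0\qquad\text{and}\qquad(A_{i,11},\Gamma_i)\text{ is controllable}.
\end{equation}
In that case, Design Procedure~\ref{dp} can be tuned to tolerate any given $\tau_d>1$ and $\tau_f>0$, with any prescribed rate $\sigma$.
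\end{enumerate}
\end{theorem}

\begin{proof}
Each item is treated in the part with the same number.

\step{Part 1} Let $V=x^T\bar Px$ and $e_v=\hat v-\bar Kx$. We show that $\dot V\le-2\lambda V$ on every active interval $[a,a')$. Note that $e_v(a)=0$. If $x(a)=0$, then $x$ stays at zero, so assume $x(a)\ne0$. We first claim that
\begin{equation}\label{eq:Error}
\|e_v(t)\|\le\epsilon\|x(t)\|\qquad\forall t\in[a,a').
\end{equation}
Suppose not, and let $t_1$ be the infimum of the times at which \eqref{eq:Error} fails. Almost everywhere on $[a,t_1]$ we have $\|\dot x\|\le L\|x\|$. Hence $\|x(s)\|\le e^{L(t_1-s)}\|x(t_1)\|$ there, and $x(t_1)\ne0$.

Put $J=[\max\{a,t_1-\delta\},t_1]$. If the latest broadcast of agent $i$ lies in $J$, then $\|e_{vi}(t_1)\|\le\|\bar K\|\int_J\|\dot x_i\|$. Otherwise, \eqref{eq:ETS} gives $\|e_{vi}(t_1)\|\le\kappa\|x_i(t_1)\|$. By Minkowski's inequality and \eqref{eq:Small},
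\[
\|e_v(t_1)\|\le\kappa\|x(t_1)\|+\|\bar K\|\int_J\|\dot x\|\le\big(\kappa+\|\bar K\|(e^{L\delta}-1)\big)\|x(t_1)\|<\epsilon\|x(t_1)\|.
\]
Since $e_v$ is right continuous, this contradicts the choice of $t_1$ and proves \eqref{eq:Error}.

Let $\zeta=\bar B_u^T\bar Px$, so that $\bar Kx=-\omega(G_c\otimes I)\zeta$. From \eqref{eq:Diagonal}, \eqref{eq:Error}, and \eqref{eq:Bound}, respectively,
\begin{gather*}
2\zeta^T(\mathcal H_c\otimes I)\bar Kx\le-\omega\|\zeta\|^2,\qquad2\zeta^T(\mathcal H_c\otimes I)e_v\le\eta\|x\|^2,\\
2x^T\bar P\bar B_ff\le\|\bar B_f^T\bar Px\|^2+\gamma^2\|x\|^2.
\end{gather*}
The three left sides and $2x^T\bar P\bar Ax$ add up to $\dot V$. Thus \eqref{eq:RicP}, with its margin $\eta$, gives $\dot V\le-2\lambda V$. Without DoS, the only active interval is $[0,\infty)$, and item~1 follows.

\step{Part 2} In a pause that starts at $h$, we have $u=0$. The same bound on the term containing $f$, now with \eqref{eq:RicR}, gives $\frac{d}{dt}x^T\bar Rx\le2\mu\,x^T\bar Rx$. Therefore $V(t)\le\nu^2e^{2\mu(t-h)}V(h)$ up to the end of that pause.

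At most $n(0,t)$ pauses meet $[0,t]$, and their total length $\ell(t)$ within $[0,t]$ is at most $|\Xi(0,t)|+\delta n(0,t)$. Chaining the estimates over pauses and active intervals yields
\[
\sqrt{V(t)}\le\nu^{n(0,t)}e^{-\lambda t+(\lambda+\mu)\ell(t)}\sqrt{V(0)}.
\]
Since $\nu\ge1$ and $\lambda+\mu\ge0$, the two features give item~2.

\step{Part 3} Within an active interval, the separation is enforced by \eqref{eq:ETS}. Distinct active intervals are separated by a pause, whose length is at least $\delta$.

\step{Part 4} We construct a seminorm of the state that no input can decrease quickly, and then show that it can be made to grow during an attack.

\step{Subpart 4.1 - A dual certificate} Suppose \eqref{eq:RicP} is not solvable for a model $(A,B,B_f)$ at $\lambda=\lambda_0$. We claim that there are $k\in\{1,\dots,n_x\}$, matrices $W,Y\in\mathbb R^{n_x\times k}$ with $\operatorname{rank}W=k$, and $\Lambda\in\mathbb R^{k\times k}$ such that
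\begin{equation}\label{eq:Dual}
B^TW=0,\qquad A^TW+Y=W\Lambda,\qquad\Lambda+\Lambda^T\succeq-2\lambda_0I,\qquad\|Y\|_F\le\gamma\|B_f^TW\|_F.
\end{equation}
Put $A_0=A+\lambda_0I$. For symmetric $\Pi$ and real $q_1,q_2$, consider
\begin{equation}\label{eq:LMI}
\Pi\succ0,\qquad\mathcal M:=\begin{bmatrix}A_0\Pi+\Pi A_0^T+q_1B_fB_f^T-q_2BB^T&\Pi\\\Pi&-q_1\gamma^{-2}I\end{bmatrix}\prec0.
\end{equation}
A solution would have $q_1>0$, and by a Schur complement $P=q_1\Pi^{-1}$ would solve \eqref{eq:RicP} for any positive $\omega\ge q_2/q_1$. So the linear space of pairs $(-\mathcal M,\Pi)$ misses the open cone of positive definite pairs. By separation, there are $Z,Z_0\succeq0$, not both zero, with $\langle Z,\mathcal M\rangle=\langle Z_0,\Pi\rangle$ for all $(\Pi,q_1,q_2)$. In terms of the blocks of $Z$, this means
\begin{gather*}
\tr(B^TZ_{11}B)=0,\qquad\tr Z_{22}=\gamma^2\tr(B_f^TZ_{11}B_f),\\
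A_0^TZ_{11}+Z_{11}A_0+Z_{12}+Z_{12}^T=Z_0.
\end{gather*}
If $Z_{11}=0$, then $Z_{22}=0$, hence $Z=0$ and $Z_0=0$, which is excluded. Thus $Z_{11}=WW^T$, where $W$ has full column rank $k\ge1$. Since $Z\succeq0$, we can write $Z_{12}=WY^T$ with $YY^T\preceq Z_{22}$. The two trace identities now give the first and last relations of \eqref{eq:Dual}.

With $U=A_0^TW+Y$, the third identity reads $UW^T+WU^T=Z_0$. If $W^T\xi=0$, then $\xi^TZ_0\xi=0$, so $0=Z_0\xi=WU^T\xi$ and $U^T\xi=0$. Hence $U=W\Lambda_0$ for some $\Lambda_0$, and $W(\Lambda_0+\Lambda_0^T)W^T\succeq0$ forces $\Lambda_0+\Lambda_0^T\succeq0$. Taking $\Lambda=\Lambda_0-\lambda_0I$ proves \eqref{eq:Dual}.

If $(A,B_f)$ is controllable, then also $B_f^TW\ne0$. Indeed, otherwise $Y=0$, and $\im W$ would be a nonzero $A^T$-invariant subspace of $\ker B_f^T$.

\step{Subpart 4.2 - Decay under an arbitrary input} Suppose that \eqref{eq:Dual} holds with $B_f^TW\ne0$, and that $k$ agents have the model $(A,B,B_f)$. Arrange their states and uncertainties as the columns of matrices $X$ and $F$, and define
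\[
S=W^TX\in\mathbb R^{k\times k},\qquad\psi(x)=\|S\|_*.
\]
Let $\lambda'>\lambda_0$. Fix a protocol, and suppose $f$ has been chosen on $[0,s)$ with $\psi(x(s))>0$. We claim that it can be continued on any bounded interval $[s,s']$ as $f=\Delta(t)x$, with $\Delta$ piecewise constant and $\|\Delta(t)\|\le\gamma$, so that
\begin{equation}\label{eq:Slow}
\psi(x(t))\ge e^{-\lambda'(t-s)}\psi(x(s))\qquad\forall t\in[s,s'].
\end{equation}

Choose $\varepsilon>0$ with $\lambda'':=\lambda_0+\varepsilon\|\Lambda\|<\lambda'$, and $\vartheta>0$ with $1-\lambda''\tau\ge e^{-\lambda'\tau}$ for $\tau\in[0,\vartheta]$. Set $s_0=s$. At time $s_j$, take a polar decomposition $S(s_j)=GQ$, with $G\succeq0$ and $Q$ orthogonal. Then $\psi_j:=\psi(x(s_j))=\tr G=\langle Q,S(s_j)\rangle$. Apply
\begin{equation}\label{eq:Adversary}
F=\frac{\langle YQ,X\rangle}{\|B_f^TW\|_F^2}\,B_f^TWQ,
\end{equation}
and zero uncertainty at the other agents. Keep this law until the first time $s_{j+1}$ at which $t-s_j=\vartheta$ or $\|S(t)-S(s_j)\|_*=\varepsilon\psi_j$.

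The law \eqref{eq:Adversary} is linear in $x$. Since $Q$ is orthogonal, its norm is $\|Y\|_F/\|B_f^TW\|_F\le\gamma$. Because $B^TW=0$, the input does not enter $\dot S$, and
\[
\frac{d}{dt}\langle Q,S\rangle=\langle A^TWQ,X\rangle+\langle B_f^TWQ,F\rangle=\langle(A^TW+Y)Q,X\rangle=\langle\Lambda Q,S\rangle.
\]
On $[s_j,s_{j+1}]$, the right side satisfies
\[
\langle\Lambda Q,S(t)\rangle=\tfrac12\tr\big((\Lambda+\Lambda^T)G\big)+\langle\Lambda Q,S(t)-S(s_j)\rangle\ge-\lambda''\psi_j.
\]
Consequently,
\[
\psi(x(t))\ge\langle Q,S(t)\rangle\ge\big(1-\lambda''(t-s_j)\big)\psi_j\ge e^{-\lambda'(t-s_j)}\psi_j.
\]

It remains to exclude a finite limit $s_\infty$ of the $s_j$. If there were one, setting $\Delta=0$ from $s_\infty$ on would give an admissible $f$, whose solution is continuous at $s_\infty$. But the $\psi_j$ would be bounded away from zero, and $\|S(s_{j+1})-S(s_j)\|_*=\varepsilon\psi_j$ for all large $j$. This contradiction proves \eqref{eq:Slow}.

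\step{Subpart 4.3 - Growth during DoS} Choose $\lambda'>\lambda_\star$ and $\mu'<\mu_\star$ with $\sigma>(1-d)\lambda'-d\mu'$. Assumption~\ref{as:Converse} lets us use the preceding subparts twice.
\begin{itemize}
\item For the model that attains $\lambda_\star$, take $\lambda_0\in(\lambda_\star,\lambda')$. This gives a seminorm $\psi_\lambda$ for which \eqref{eq:Slow} can be enforced.
\item For the model that attains $\mu_\star$, replace $B_{u_i}$ by zero and take $\lambda_0\in(-\mu_\star,-\mu')$. Then \eqref{eq:RicP} becomes \eqref{eq:RicR} at $\mu=-\lambda_0<\mu_\star$, which is not solvable. This gives a seminorm $\psi_\mu$ that can be made to grow at rate $\mu'$ along the input-free system $\dot y=(\bar A+\bar B_f\Delta(t))y$.
\end{itemize}
For each of the two seminorms, define a vector $w$ by $w^Tx=\tr S$, and call these vectors $w_\lambda$ and $w_\mu$. Then $|w^Tx|\le\psi(x)$ and $\|\bar B_f^Tw\|=\|B_f^TW\|_F\ne0$. Put $g_w=\bar B_f^Tw/\|\bar B_f^Tw\|$. By continuity, there are $\theta,c_0>0$ such that $w^Te^{\bar At}\bar B_fg_w\ge c_0$ on $[0,\theta]$ for both vectors.

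Consider an attack $[h,h+\ell)$ with $\ell\ge2\theta$. Suppose $f$ has been chosen before $h$, and $\psi_\lambda(x(h))>0$. We show that some admissible continuation gives
\begin{equation}\label{eq:Blind}
\psi_\lambda(x(h+\ell))\ge c\,e^{\mu'\ell}\,\psi_\lambda(x(h)).
\end{equation}
Here and below, $c$ denotes positive constants that do not depend on $h$, $\ell$, the state, or the protocol.

The protocol receives no measurement during the attack. Hence \emph{all continuations share the same input on $[h,h+\ell)$}. Let $J$ be a subinterval of length $\theta$ with right endpoint $t_J$. A \emph{$w$-fork} on $J$ is the pair of continuations $x^\pm$ generated from a common past by $f=\pm\gamma\|x\|g_w$. The input cancels in their difference, so variation of constants gives
\begin{equation}\label{eq:Fork}
w^T\big(x^+(t_J)-x^-(t_J)\big)\ge\gamma c_0\int_J\big(\|x^+\|+\|x^-\|\big).
\end{equation}
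We also use the following fact, valid for any absolutely continuous $y$ and any norm:
\begin{equation}\label{eq:Mean}
\sup_J\|y\|\le\frac1\theta\int_J\|y\|+\int_J\|\dot y\|.
\end{equation}

\emph{First}, make a $w_\mu$-fork on $J_1=[h,h+\theta]$. Along $x^+$, the matrix $S$ that defines $\psi_\lambda$ and its derivative are both bounded by a constant times $\|x^+\|$, since the input does not enter $\dot S$. By \eqref{eq:Mean}, $\int_{J_1}\|x^+\|\ge c\,\psi_\lambda(x(h))$. By \eqref{eq:Fork}, the difference $y=x^+-x^-$ then satisfies
\[
\psi_\mu(y(h+\theta))\ge c\,\psi_\lambda(x(h)).
\]

\emph{Second}, on $[h+\theta,h+\ell-\theta]$, apply the same law $f=\Delta(t)x$ in both continuations. Then $y$ solves the input-free system. Choosing $\Delta$ for that system by Subpart~4.2, and absorbing $e^{-2\mu'\theta}$ into $c$, we obtain
\[
\|y(h+\ell-\theta)\|\ge c\,\psi_\mu(y(h+\ell-\theta))\ge c\,e^{\mu'\ell}\psi_\lambda(x(h)).
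\]

\emph{Third}, on $J_2=[h+\ell-\theta,h+\ell]$, make a $w_\lambda$-fork of each continuation. This splits $x^+$ into $x^{++},x^{+-}$ and $x^-$ into $x^{-+},x^{--}$. The difference $x^{++}-x^{-+}$ starts from $y(h+\ell-\theta)$. It and its derivative are bounded by a constant times $\|x^{++}\|+\|x^{-+}\|$. Thus \eqref{eq:Fork} and \eqref{eq:Mean} give, at time $h+\ell$,
\[
w_\lambda^T\big(x^{++}-x^{+-}+x^{-+}-x^{--}\big)\ge\gamma c_0\int_{J_2}\big(\|x^{++}\|+\|x^{-+}\|\big)\ge c\,e^{\mu'\ell}\psi_\lambda(x(h)).
\]
For one of the four continuations, $|w_\lambda^Tx(h+\ell)|$ is at least a quarter of the right side. Selecting that one proves \eqref{eq:Blind}.

\step{Subpart 4.4 - Concatenation} Take any $x(0)$ with $\psi_\lambda(x(0))>0$. If $d>0$, let $dt_p\ge2\theta$. Define $f$ successively, using \eqref{eq:Blind} on each attack and \eqref{eq:Slow} on the rest of each period. The resulting $f$ is admissible, and
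\[
\psi_\lambda\big(x((n+1)t_p)\big)\ge c\,e^{(d\mu'-(1-d)\lambda')t_p}\,\psi_\lambda\big(x(nt_p)\big),
\]
with $c=1$ if $d=0$. Since $\sigma>(1-d)\lambda'-d\mu'$, the factor on the right exceeds $2e^{-\sigma t_p}$ for all large $t_p$, independently of the protocol. As $\psi_\lambda(x)$ is bounded by a constant times $\|x\|$, item~4 follows.

\step{Part 5} We first bound $\nu$. For $r\ge1$, put $\mu(r)=\mu_\star+1/r$. Put $\lambda(r)=\lambda_\star-1/r$ if $\lambda_\star<\infty$ and, for use in Part~6, $\lambda(r)=r$ otherwise. Consider the set of pairs $(r,\nu)$, $\nu\ge1$, for which \eqref{eq:RicP} and \eqref{eq:RicR} have solutions at these rates with $\alpha P_i\preceq R_i\preceq\nu^2\alpha P_i$ for some $\alpha>0$ and all $i$. This set is semialgebraic by the Tarski--Seidenberg theorem, and it has a point above every $r\ge1$. The infimum of $\nu$ is therefore a finite semialgebraic function of $r$. Such a function is bounded by a power of $r$ for large $r$ \cite[Prop.~2.6.1]{Bochnak}. So there is an $m$ such that we can arrange $\nu\le r^m$ for all large $r$.

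Taking also $\delta\le1/(\lambda+\mu)$, we obtain from \eqref{eq:Rate}
\begin{equation}\label{eq:Poly}
\sigma\ge\lambda(r)-\frac{\lambda(r)+\mu(r)}{\tau_d}-\frac{1+m\ln r}{\tau_f}.
\end{equation}
For $\lambda_\star<\infty$ and large $\tau_f$, the choice $r=\tau_f$ gives
\[
\sigma\ge(\lambda_\star+\mu_\star)\Big(d_\star-\frac1{\tau_d}\Big)-\frac{2+m\ln\tau_f}{\tau_f},
\]
which proves the first assertion of item~5.

For the others, let $d=1/\tau_d$ and $t_p\ge\tau_f$. The attack of item~4 has both features, with $\pi_f=1$ and $\pi_d=dt_p$. If $d\ge d_\star$, then $(1-d)\lambda_\star-d\mu_\star\le0$, so item~4 contradicts \eqref{eq:Objective} for every $\sigma>0$. If $d>d_\star$, item~4 applies with $\sigma=0$ and gives an unbounded trajectory.

\step{Part 6} If $\lambda_\star=\infty$, the right side of \eqref{eq:Poly} tends to infinity with $r$, because $\tau_d>1$. It remains to prove the test, and we drop the agent index. If $\ker B_u^T=\{0\}$, then \eqref{eq:RicP} holds for any $\lambda$ with $P=I$ and a large $\omega$. Otherwise, put $\Pi=P^{-1}$. By Finsler's lemma \cite{Boyd}, \eqref{eq:RicP} holds for some $\omega$ if and only if
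\[
E^T\big((A+\lambda I)\Pi+\Pi(A+\lambda I)^T+\gamma^2\Pi^2+B_fB_f^T\big)E\prec0.
\]
With $\Pi_1=E^T\Pi E$, $\Pi_{12}=E^T\Pi E'$, and $M=A_{11}+\lambda I$, the left side equals
\[
M\Pi_1+\Pi_1M^T+\gamma^2\Pi_1^2-\Gamma+(\gamma\Pi_{12}+\gamma^{-1}A_{12})(\gamma\Pi_{12}+\gamma^{-1}A_{12})^T.
\]
Any $\Pi_1\succ0$ and any $\Pi_{12}$ can be completed to a $\Pi\succ0$. Hence \eqref{eq:RicP} is solvable if and only if
\begin{equation}\label{eq:Reduced}
M\Pi_1+\Pi_1M^T+\gamma^2\Pi_1^2\prec\Gamma\qquad\text{for some }\Pi_1\succ0.
\end{equation}

Under \eqref{eq:Test}, the linear quadratic Riccati equation $M^T\Sigma+\Sigma M-\Sigma\Gamma\Sigma+(\gamma^2+1)I=0$ has a solution $\Sigma\succ0$ for every $\lambda$. Then $\Pi_1=\Sigma^{-1}$ satisfies \eqref{eq:Reduced}.

Conversely, suppose \eqref{eq:Reduced} holds for all $\lambda$. When $\lambda$ is large, $-M$ is Hurwitz, and
\[
0\prec\Pi_1=\int_0^\infty e^{-Mt}(M\Pi_1+\Pi_1M^T)e^{-M^Tt}\,dt\prec\int_0^\infty e^{-Mt}\,\Gamma\,e^{-M^Tt}\,dt.
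\]
The last integral, multiplied by $2\lambda$, tends to $\Gamma$ as $\lambda\to\infty$. So $\Gamma\succeq0$. That integral is then a positive definite controllability Gramian, and $(A_{11},\Gamma)$ is controllable.
\end{proof}

The converse uses the whole class \eqref{eq:Bound}. With more repetitions, it also holds for the neighbor-sum couplings of \cite{Rezaei}, provided that the weights may vary in time.

\begin{corollary}\label{co:Graph}
Let Assumption~\ref{as:Converse} hold, with each of its two models shared by at least $2n_x^2$ agents. Then the uncertainty in item~4 can be taken as $f_i=\Delta_i(t)z_i$ with $z_i=\sum_ja^a_{ij}(t)x_j$, where $\|\Delta_i(t)\|\le\gamma$ and $\|\mathcal A_a(t)\|\le1$. The weights are measurable, may have either sign, and may include self-loops.
\end{corollary}
\begin{proof}
Let $r$ be a power of two with $n_x\le r<2n_x$, and let $[\chi_{lq}]$ be a Hadamard matrix of order $r$. For each of the two models, form $n_x$ disjoint groups of $r$ agents, and label the members of group $j$ by $(j,q)$. The virtual state $\tilde x_j=r^{-1/2}\sum_qx_{(j,q)}$ obeys the same model, and $\|\tilde x\|\le\|x\|$. A virtual uncertainty $\tilde f_j$ is produced by $f_{(j,q)}=r^{-1/2}\tilde f_j$, with zero uncertainty at ungrouped agents, and then $\|f\|=\|\tilde f\|$.

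Part~4 uses only that solutions exist and are unique, and that all continuations share their input during an attack. It therefore applies to the virtual agents. It yields a trajectory with the growth claimed in item~4, along which $\|\tilde f\|\le\gamma\|x\|$.

Fix a time with $x\ne0$ (otherwise take $\mathcal A_a=0$), and put $\phi_j=\|\tilde f_j\|/(\gamma\|x\|)$, so that $\sum_j\phi_j^2\le1$. Take a singular value decomposition $[x_1\ \cdots\ x_N]=\sum_{l=1}^{n_x}\varsigma_l\xi_l\zeta_l^T$, chosen measurably in time. Let $p_l\in\mathbb R^N$ have the entry $r^{-1/2}\phi_j\chi_{lq}$ at $(j,q)$, and zero at ungrouped agents. The $p_l$ are orthogonal and have norm at most one. Hence $\mathcal A_a=\sum_lp_l\zeta_l^T$ has norm at most one. Moreover,
\[
z_{(j,q)}=r^{-1/2}\phi_j\sum_l\chi_{lq}\varsigma_l\xi_l,\qquad\gamma\|z_{(j,q)}\|=\gamma r^{-1/2}\phi_j\|x\|=\|f_{(j,q)}\|.
\]
Set $\Delta_i=f_iz_i^T/\|z_i\|^2$, or zero if $z_i=0$. This admissible coupling takes the same values as $f$ along the trajectory, so it generates the same closed-loop solution.
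\end{proof}

\begin{remark}[Comparison with \eqref{eq:Old}]
Here $\bar P$ and $\bar K$ denote a validated design of \cite{Rezaei}. The Lyapunov computation there uses the uncertainty only through the term $a_ff^Tf$. With $\gamma$ the constant used to bound that term, it shows that, for all $x$, $e_v$, and $f$,
\[
2x^T\bar P\big(\bar Ax+\bar B_u(\mathcal H_c\otimes I)(\bar Kx+e_v)+\bar B_ff\big)\le-\rho_vx^T\bar Px+\frac{\|e_v\|^2}{a_e}+a_f\big(\|f\|^2-\gamma^2\|x\|^2\big).
\]
In addition, $K_i$ is a matrix times $B_{u_i}^TP_i$, and $\rho_{dos}=4\|\bar K\|^2\|\bar P^{-1}\|/a_e$.

Take $x$ and $f$ supported on agent $i$, with $f_i=B_{f_i}^TP_ix_i/a_f$. The choice $e_v=0$ shows that $P_i/a_f$ solves \eqref{eq:RicP} for every $\lambda<\rho_v/2$. The choice $e_v=-\bar Kx$ shows that the same matrix solves \eqref{eq:RicR} for every $\mu>\rho_{dos}/8-\rho_v/2$. Hence item~2 applies with $\nu=1$ and $\delta\le t_{dos}$. It gives exponential stability whenever
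\[
\frac1{\tau_d}+\frac{t_{dos}}{\tau_f}<\frac{4\rho_v}{\rho_{dos}}.
\]
This covers \eqref{eq:Old} at every frequency and enlarges its upper bound more than fourfold, before any optimization. Also, $\mu_\star>0$ forces $\rho_{dos}>4\rho_v$, so the upper bound in \eqref{eq:Old} is then below $1/5$.

For matched uncertainty, $E_i^TB_{f_i}=0$, and \eqref{eq:Test} reduces to the controllability of $(A_{i,11},A_{i,12})$. This is equivalent to the controllability of $(A_i,B_{u_i})$. For such agents, item~6 allows any duty cycle below one, for any $\gamma$.\hfill$\blacktriangleleft$
\end{remark}

\begin{remark}[A closed-form example]
Let $N\ge2$ agents have
\[
A_i=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad B_{u_i}=\begin{bmatrix}0\\1\end{bmatrix},\qquad B_{f_i}=I_2.
\]
The uncertainty is unmatched, and Assumption~\ref{as:Converse} holds. Here $A_{i,11}=-1$ and $\Gamma_i=\gamma^{-2}-1$. By \eqref{eq:Reduced}, $\lambda_\star=\infty$ for $\gamma<1$, and $\lambda_\star=1-\sqrt{\gamma^2-1}$ for $\gamma\ge1$. The smaller singular value $\varsigma$ of $sI-A_i$ satisfies $\varsigma(\varsigma+1)=|s+1|^2$, so the bounded real lemma \cite{Boyd} gives $\mu_\star=\sqrt{\gamma^2+\gamma}-1$.

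Thus every duty cycle below one can be tolerated when $\gamma<1$. For $1\le\gamma<\sqrt2$, the threshold for infrequent attacks is
\[
d_\star=\frac{1-\sqrt{\gamma^2-1}}{\sqrt{\gamma^2+\gamma}-\sqrt{\gamma^2-1}}.
\]
In particular, the threshold jumps from $1$ to $1/\sqrt2$ at $\gamma=1$. For $\gamma\ge\sqrt2$, no protocol achieves \eqref{eq:Objective} with $\sigma>0$, even without DoS.\hfill$\blacktriangleleft$
\end{remark}

\begin{remark}[Scope]
For a fixed large $\tau_f$ and $\lambda_\star<\infty$, item~5 locates the best duty cycle only to within $C\ln\tau_f/\tau_f$. Approaching the threshold may require large gains and a small $\delta$. We do not claim necessity for a population without repeated models, or for a constant coupling graph. The controllability in Assumption~\ref{as:Converse} cannot simply be deleted: if all $B_{f_i}=0$ and the agents are stabilizable, the predictor of \cite{FengTesi} handles every duty cycle below one, even when $d_\star<1$.\hfill$\blacktriangleleft$
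\end{remark}

\end{document}
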